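# Adversarial Classification Under Differential Privacy with Limited Access to the Raw Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Noise added for differential privacy can conceal false data. Giraldo, Cardenas, Kantarcioglu and Katz found the stealthy attack of largest bias when the attacker sees the raw data and the mechanism is fixed. We keep their setting of a scalar query and a detector that knows the nominal distribution, and we relax both restrictions. For additive noise with an exponential moment, we characterize the optimal attack when the raw value is exposed only with probability $\rho$; their theorem is the case $\rho=1$. For Laplace noise the solution is explicit for every $\rho$, and an attacker who never sees the raw data keeps at least a fraction $\sqrt3/2$ of the bias, which is sharp. Against this blind attacker we also optimize the mechanism. One random offset, added to the query value, is stealthy against every $\epsilon$-differentially private mechanism, and Tulap noise allows no larger bias. Finally, for $n$ separately protected readings and a blind adaptive attacker, we find the exact asymptotic value of the game between mechanism, detector and attacker.**

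## I. Introduction

Traffic monitoring and smart metering rely on measurements that are both personal and easy to tamper with. **Differential privacy** (DP) [1] addresses the first problem by randomizing the measurements, and anomaly detection addresses the second by flagging unusual ones. The two defenses interfere, because a detector that tolerates DP noise also tolerates false data that resembles it.

Giraldo, Cardenas, Kantarcioglu and Katz [2] quantified this effect. Their main theorem says that, among all distributions within a given Kullback–Leibler (KL) divergence of the honest one, an exponential tilt has the largest mean. They also showed that the tilt and its likelihood ratio test form a saddle point.

Two questions remain. First, the tilt is centered at the true value, which is exactly what DP hides. The attacker in [2] is given this value, but a man-in-the-middle does not have it. Other work studies constant offsets or parametric alternatives [3], [4], [5], which does not determine what such an attacker can achieve. Second, the defender's goal in [2] includes the choice of the privacy mechanism, but only the detector is optimized there.

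**Contributions.** Throughout, the query is scalar and, as in [2], the detector knows the distribution of honest reports.

1. We find the *optimal attack when the raw value is exposed with probability $\rho$*, for any noise density with an exponential moment (Theorem 3.1). The case $\rho=1$ is the main theorem of [2]. For Laplace noise we give the solution for all $\rho$ and all stealth budgets (Theorem 3.2).
2. For $\rho=0$, we find an *optimal mechanism*, together with one attack that works against all $\epsilon$-DP mechanisms (Theorem 4.1). The result is exact for every $\epsilon$ and every budget. If the mechanism is not additive, the attack is applied to its input.
3. For time series with $\epsilon$-DP or Gaussian noise, we show that our likelihood ratio test is first-order optimal among all detectors against adaptive attacks (Theorem 5.1). For $\rho=0$ and privacy enforced per reading, we find the exact limiting detection probability at a fixed false alarm rate, optimized over mechanisms, detectors and attacks (Theorem 5.2).

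Section II states the problems. Section III solves the attacker's problem and Section IV the defender's. Section V treats time series, Section VI evaluates the formulas, and Sections VII and VIII give related work and conclusions.

## II. Motivation and Problem Statement

Suppose that a meter adds Laplace noise of scale one to a reading, and that an attacker can afford a small KL divergence $\gamma$. With the raw reading, she can cause a bias of about $2\sqrt\gamma$ [2]. Without it, she can add a constant to the report, which gives about $\sqrt{2\gamma}$ [3]. We will see that she does better with a smaller constant and an occasional exponentially distributed jump. This gives about $\sqrt{3\gamma}$, and no other way of processing the report gives more.

### A. Problem Statement

The true query value is $\theta\in\mathbb R$, and the sensitivity is normalized to one. A **mechanism** is a Markov kernel $(P_\theta)$ into a standard Borel space. It is $(\epsilon,\delta)$-DP if
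$$P_{\theta'}(S)\le e^\epsilon P_\theta(S)+\delta\quad\text{for all events }S\text{ and all }|\theta-\theta'|\le1,$$
and it is $\epsilon$-DP if this holds with $\delta=0$. An **additive** mechanism reports $\bar Y=\theta+\eta$, where $\eta$ has density $f_0$ and mean zero. The detector then sees the **residual**, which is the received value minus $\theta$.

We write $m(q)$ for the mean of a law $q$, $D$ for KL divergence, and $\Lambda(t)=\ln Ee^{t\eta}$. Call $t>0$ *admissible* if $\Lambda$ is finite on a neighborhood of $[0,t]$, and let
$$f_t(y)=f_0(y)e^{ty-\Lambda(t)}$$
be the tilt found in [2].

We use standard facts about $D$ [6, Lemma 1.4.3]. In its first argument it is weakly lower semicontinuous, has weakly compact sublevel sets, and is strictly convex where finite. If $t$ is admissible, the Donsker–Varadhan inequality gives a constant $C_0$, depending only on $f_0$, such that
$$\int|y|\,dq\le C_0\bigl(1+D(q\|f_0)\bigr).\tag{1}$$
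An analogous bound holds for $f_t$. Therefore
$$D(q\|f_t)=D(q\|f_0)-t\,m(q)+\Lambda(t)\tag{2}$$
whenever either divergence is finite.

### B. Adversary Model

With probability $\rho$, independently of the noise, the reading is **exposed** and the attacker sees $(\theta,\bar Y)$. Otherwise she sees only $\bar Y$. She replaces the report by any randomized function of what she sees. Let $q^\theta$ be the law of the resulting residual. When $\rho=0$ we call the attacker **blind**.

**Goal of the Attacker:** She has no prior knowledge of $\theta$, so her attack must work for all its values.

*Problem 1: Adversary's Goal*
$$B_\rho(\gamma)=\sup_{\text{attacks}}\ \inf_\theta\, m(q^\theta)\qquad\text{s.t.}\quad D(q^\theta\|f_0)\le\gamma\ \text{ for all }\theta.$$

An **offset attack** adds an independent random variable with law $\nu$ to the query value. The output law is then $P_{\theta,\nu}=\int P_{\theta+a}\,\nu(da)$, and the injected bias is $m(\nu)$. This makes sense for every mechanism. For an additive mechanism the offset can equally well be added to the report, so it is a blind attack.

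**Goal of the Defender:** The defender commits to a mechanism, and the attacker responds.

*Problem 2: Defender's Goal*
$$\min_{\epsilon\text{-DP mechanisms}}\ \sup_\nu\ m(\nu)\qquad\text{s.t.}\quad D(P_{\theta,\nu}\|P_\theta)\le\gamma\ \text{ for all }\theta.$$

We will also minimize $B_0(\gamma)$, which allows arbitrary tampering with the report, over additive mechanisms. Section V replaces the KL constraint by error probabilities.

## III. Optimal Attack

A simple strategy adds an offset with law $\nu$ to unexposed readings, and forges a residual with law $\mu$ on exposed ones. These strategies produce the convex set of residual laws
$$\mathcal Q_\rho=\{(1-\rho)\,f_0*\nu+\rho\,\mu:\ \nu,\mu\text{ probability laws on }\mathbb R\}.$$

*Theorem 3.1:* Let $\rho\in[0,1]$ and let $t$ be admissible.

(a) The function $D(\cdot\|f_t)$ has a unique minimizer $q_t$ on $\mathcal Q_\rho$. Its density has the form
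$$q(y)=\max\{(1-\rho)(f_0*\nu)(y),\ \lambda f_t(y)\}\tag{3}$$
for a probability law $\nu$ and a constant $\lambda\ge0$, with $\lambda=0$ if $\rho=0$. Put $m_t=m(q_t)$ and $\gamma_t=D(q_t\|f_0)$. For all $\gamma\ge0$,
$$B_\rho(\gamma)\le m_t+(\gamma-\gamma_t)/t.\tag{4}$$
In particular, $q_t$ solves Problem 1 at budget $\gamma_t$, and $B_\rho(\gamma_t)=m_t$.

(b) Suppose also that $\rho<1$, that $f_0>0$, and that $D(f_0(\cdot-a)\|f_0)<\infty$ for every $a$. Let $q$ be a probability density of the form (3) with $D(q\|f_0)<\infty$, and set
$$h=\ln(q/f_t),\qquad u(a)=E\,h(\eta+a).$$
Then $q=q_t$ if and only if $\nu$ is concentrated on the minimizers of $u$.

*Proof:* **Existence and uniqueness.** The set $\mathcal Q_\rho$ is weakly closed. Indeed, along a convergent sequence each component of positive weight is tight. Tightness of $f_0*\nu_i$ implies tightness of $\nu_i$, so the components converge along a subsequence. The set also contains $f_0$, and $D(f_0\|f_t)=\Lambda(t)<\infty$. Compactness of sublevel sets and strict convexity now give a unique minimizer.

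**Form.** This is immediate for $\rho=0$, so let $\rho>0$. Write $q_t=p+\rho\mu$ with $p=(1-\rho)f_0*\nu$. Choose $\lambda\in(0,1]$ so that $q=\max(p,\lambda f_t)$ has integral one. Then $q\in\mathcal Q_\rho$. By convexity of $x\ln x$,
$$q_t\ln\frac{q_t}{f_t}-q\ln\frac q{f_t}\ \ge\ \Bigl(1+\ln\frac q{f_t}\Bigr)(q_t-q)\ \ge\ (1+\ln\lambda)(q_t-q).$$
The second inequality holds because $q=p\le q_t$ wherever $q>\lambda f_t$. Integration gives $D(q\|f_t)\le D(q_t\|f_t)$, so $q=q_t$.

**Arbitrary attacks.** Consider an attack with budget $\gamma$ whose bias is at least $m$ for all $\theta$. By (2),
$$D(q^\theta\|f_t)\le R:=\gamma-tm+\Lambda(t).$$
Draw $\theta$ uniformly from $[-L,L]$ and let $\bar q_L$ be the law of the residual. Convexity gives $D(\bar q_L\|f_t)\le R$.

On an unexposed reading the residual is $\eta+A$, where $A$ is a randomized function of $\bar Y$. The pair $(\eta,\bar Y)$ is within total variation distance $E|\eta|/(2L)$ of the independent pair $(\eta,\theta)$. Hence $\bar q_L$ is within the same distance of a member of $\mathcal Q_\rho$.

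As $L\to\infty$, a subsequence of $\bar q_L$ converges weakly. Its limit lies in $\mathcal Q_\rho$ and has divergence at most $R$ from $f_t$. Thus $R\ge D(q_t\|f_t)=\gamma_t-tm_t+\Lambda(t)$, which is (4).

**Part (b).** Write $q=(1-\rho)f_0*\nu+\rho\mu$, and omit all terms with a factor $\rho$ if $\rho=0$. We have $h\ge\ln\lambda$, with equality $\mu$-almost everywhere. Since $\int e^hf_t=1$, the Donsker–Varadhan inequality shows that $\int h\,dq'$ is well defined and at most $D(q'\|f_t)$ whenever this divergence is finite.

Suppose that $\nu$ is concentrated on minimizers of $u$. Every $q'\in\mathcal Q_\rho$ of finite divergence then satisfies
$$D(q'\|f_t)\ge\int h\,dq'\ge(1-\rho)\min u+\rho\ln\lambda=D(q\|f_t),\tag{5}$$
so $q=q_t$.

For the converse we use Csiszár's theorem [7, Theorem 2.2]: if $q$ minimizes $D(\cdot\|f_t)$ on a convex set, then $\int h\,dq'\ge\int h\,dq$ for every $q'$ of finite divergence in that set. Take $q'=(1-\rho)f_0(\cdot-a)+\rho\mu$, whose divergence is finite by the hypothesis and because $\rho\mu\le q$. This gives $u(a)\ge\int u\,d\nu$ for every $a$, as required. ■

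*Remark 3.1:* For $\rho=1$ we get $q_t=f_t$, which is [2, Theorem 3.1]. For every $\rho$, comparing $q_t$ with $f_0$ in (2) gives $\gamma_t\le tm_t$. By (1), $\gamma_t\le tC_0(1+\gamma_t)$, so $\gamma_t\to0$ as $t\to0$.

### A. Example: DP with Laplace Mechanism

The condition in part (b) is implicit, since $u$ depends on $\nu$. For Laplace noise it can be solved exactly. We take $f_0(y)=e^{-|y|}/2$; at scale $b$ all offsets and biases are multiplied by $b$.

*Theorem 3.2:* Let $\rho\in[0,1)$ and $t\in(0,1)$. For $d\ge0$ define
$$x_1=-\frac dt,\qquad x_2=\frac d{2-t},\qquad c=\ln\Bigl(e^{x_2}+\frac{te^{x_1}}{2-t}\Bigr).$$
Exactly one $d\ge0$ satisfies
$$1-\rho=\frac{(1+t)(2-t)e^{c}}{2(e^d+te^{x_1})}.\tag{6}$$
For this $d$, the optimal attack has residual density
$$q_t(y)=\frac{1-t^2}{2(e^d+te^{x_1})}\max\bigl\{g(y),\,e^{d-|y|+ty}\bigr\},\qquad g(y)=\begin{cases}e^y,&y\le c,\\ e^{c-(1-t)(y-c)},&y>c.\end{cases}\tag{7}$$
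On an unexposed reading the attacker adds $c$, and with probability $t$ she adds a further exponential variable of rate $1-t$. Every $\gamma>0$ equals $\gamma_t$ for some $t\in(0,1)$.

*Proof:* The right side of (6) equals $1$ at $d=0$. It tends to $0$ as $d\to\infty$, locally uniformly in $t$. So a root exists, and we fix one.

Let $\nu$ be the stated offset law. The moment generating function of $f_0*\nu$ at $s$ is
$$\frac1{1-s^2}\cdot e^{cs}\,\frac{(1-t)(1-s)}{1-t-s}=e^{cs}\,\frac{1-t}{(1+s)(1-t-s)}.$$
Hence $f_0*\nu=g/\!\int g$, where $\int g=e^c(2-t)/(1-t)$.

The function $w(y)=\ln g(y)+|y|-ty$ equals $-ty$ for $y\le0$ and $(2-t)\min(y,c)$ for $y\ge0$. Since $c>x_2$, we have $w<d$ exactly on $(x_1,x_2)$. Splitting the line at $x_1,0,x_2,c$, the integral of the maximum in (7) is
$$e^{x_1}+\frac{e^d-e^{x_1}}{1+t}+\frac{e^d-e^{x_2}}{1-t}+(e^c-e^{x_2})+\frac{e^c}{1-t}=\frac{2(e^d+te^{x_1})}{1-t^2}.$$
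So (7) is a probability density, and by (6) it has the form (3). Its divergence from $f_0$ is finite.

Up to a constant, $h=\max(w,d)$. Thus $h'=-t$ on $(-\infty,x_1)$, $h'=2-t$ on $(x_2,c)$, and $h'=0$ elsewhere. The definition of $c$ gives
$$\int e^yh'(y)\,dy=-te^{x_1}+(2-t)(e^c-e^{x_2})=0.$$
With $k_a(y)=e^{-2(y-a)_+}$, it follows that
$$u'(a)=\int f_0(y-a)h'(y)\,dy=\frac{e^{-a}}2\int\bigl(k_a(y)-k_a(0)\bigr)e^yh'(y)\,dy.\tag{8}$$
The function $k_a$ is nonincreasing, while $h'\le0$ to the left of zero and $h'\ge0$ to the right. So the integrand is nonpositive. It vanishes when $a\ge c$. Therefore $u$ is minimal on $[c,\infty)$, which carries $\nu$, and Theorem 3.1(b) shows that (7) is $q_t$.

Different values of $d$ give different densities, so the root is unique. It is also locally bounded, hence continuous in $t$. By dominated convergence $\gamma_t$ is continuous. As $t\to1$ we have $\int|y|\,dq_t\ge(1-\rho)t/(1-t)\to\infty$, so $\gamma_t\to\infty$ by (1). Together with Remark 3.1, this shows that every budget occurs. ■

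**Trade-off between Impact of the Attack and Knowledge:**

*Corollary 3.1:* For Laplace noise of scale one and $\rho=0$,
$$m_t=\ln\frac2{2-t}+\frac t{1-t},\qquad\gamma_t=2\ln\frac2{2-t}+\frac{t^2}{1-t}+\ln(1-t).$$
For all $\gamma>0$ and $\rho\in[0,1]$,
$$\tfrac{\sqrt3}2\,B_1(\gamma)\le B_0(\gamma)\le B_\rho(\gamma)\le B_1(\gamma).$$
The constant is sharp, since $B_0(\gamma)\sim\sqrt{3\gamma}$ and $B_1(\gamma)\sim2\sqrt\gamma$ as $\gamma\to0$.

*Proof:* Here $d=0$ and $c=\ln\frac2{2-t}$, which gives $m_t$. For $y>c$ we have $h(y)-\Lambda(t)=\ln(1-t)+(2-t)c$. Since $D(q_t\|f_t)=\min u=\lim_{a\to\infty}u(a)$, equation (2) yields
$$\Psi(t):=tm_t-\gamma_t=-\ln(1-t)-(2-t)c.$$
This is the formula for $\gamma_t$.

Recall that $\Lambda(s)=-\ln(1-s^2)$. We have
$$\Psi'(t)=m_t\ge\frac t2+\frac t{1-t}\ge\frac{3t/2}{1-3t^2/4}=\frac{d}{dt}\Lambda\Bigl(\frac{\sqrt3\,t}2\Bigr),$$
where the second inequality reduces to $3t^2-9t+8\ge0$. So $\Psi(t)\ge\Lambda(s)$ for $s=\sqrt3\,t/2$. By (2) and the nonnegativity of $D(\cdot\|f_s)$,
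$$B_1(\gamma_t)\le\frac{\gamma_t+\Lambda(s)}s\le\frac{\gamma_t+\Psi(t)}s=\frac2{\sqrt3}\,m_t.$$
The other inequalities hold because an attacker can ignore an exposure. Finally, as $t\to0$, we have $(m_t,\gamma_t)\sim(3t/2,\,3t^2/4)$ for $\rho=0$ and $(m_t,\gamma_t)\sim(2t,\,t^2)$ for $\rho=1$. ■

### B. Use Case 2: Gaussian Mechanism

For Gaussian noise of variance $\sigma^2$, the tilt $f_t$ is a translate of $f_0$ and so belongs to every $\mathcal Q_\rho$. Hence $B_\rho(\gamma)=\sigma\sqrt{2\gamma}$ for all $\rho$. With this mechanism, hiding the raw data does not reduce the bias at all.

## IV. Countermeasure: Designing an Optimal Mechanism

The two examples show that the shape of the noise decides how much a blind attacker loses. We now find the best shape. In this section $\rho=0$.

Put $r=e^{-\epsilon}$, let $p(k)=\frac{1-r}{1+r}r^{|k|}$ for $k\in\mathbb Z$, and write $[y]=\lfloor y+\frac12\rfloor$. The **Tulap** density [10] is
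$$f(y)=p([y]).$$
It is the law of a variable with distribution $p$ plus an independent uniform variable on $[-\frac12,\frac12)$. Adding it is $\epsilon$-DP, because $|y-y'|\le1$ implies $|[y]-[y']|\le1$. Every $t\in(0,\epsilon)$ is admissible.

For such a $t$, define an integer $j\ge0$ and a number $s$ by
$$1-r^j\le\frac t{2\epsilon}<1-r^{j+1},\qquad s=\frac{t-2\epsilon(r-r^{j+1})}{1-r}.$$
The inequalities defining $j$ are equivalent to $t\le s<2\epsilon$. Let $Q$ be the probability mass function on $\mathbb Z$ with ratios
$$R_k:=\frac{Q(k)}{Q(k-1)}=\begin{cases}e^{\epsilon},&k\le j,\\e^{s-\epsilon},&k=j+1,\\e^{t-\epsilon},&k\ge j+2,\end{cases}$$
and define
$$\nu_t(k)=\frac{(1+r^2)Q(k)-rQ(k-1)-rQ(k+1)}{(1-r)^2}.\tag{9}$$

### A. Solution of the min-max Problem

We show that $\nu_t$ is a best response to Tulap noise, and that no mechanism detects $\nu_t$ better than Tulap noise does. The second step rests on the following lemma. It is the threshold test argument of [10], [11], averaged over the offset. For a finite signed measure $\sigma$, write $\|\sigma\|_+=\sup_{0\le\varphi\le1}\int\varphi\,d\sigma$.

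*Lemma 4.1:* Let $(P_\theta)$ be $(\epsilon,\delta)$-DP and let $\nu$ be a law on $\{0,1,2,\dots\}$. For all $\theta$ and all $\omega_0,\omega_1\ge0$,
$$\|\omega_1P_{\theta,\nu}-\omega_0P_\theta\|_+\le\|\omega_1f*\nu-\omega_0f\|_++\omega_1\delta_\nu,\qquad \delta_\nu:=\sum_{k\ge1}\nu(k)\min\Bigl\{1,\frac{\delta e^{k\epsilon}}{e^\epsilon-1}\Bigr\}.$$

*Proof:* Let $T(v)=\min\{e^\epsilon v,\,1-r(1-v)\}$, which is increasing and $e^\epsilon$-Lipschitz. Applying DP to a test $\varphi$ and to $1-\varphi$ gives
$$P_{\theta+k+1}\varphi\le T(P_{\theta+k}\varphi)+\delta.$$

Let $G$ be the distribution function of $f$. Since $f$ is $\epsilon$-DP, $G(x+1)\le T(G(x))$. Equality holds, because $G(x+1)=e^\epsilon G(x)$ for $x\le-\frac12$, and $1-G(x+1)=r(1-G(x))$ for $x\ge-\frac12$.

Choose $x\in[-\infty,\infty]$ with $G(x)=P_\theta\varphi$. By induction,
$$P_{\theta+k}\varphi\le G(x+k)+\delta\,\frac{e^{k\epsilon}-1}{e^\epsilon-1},$$
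and the error term can be capped at one. The test $1\{y\ge-x\}$ has probability $G(x+k)$ under $f(\cdot-k)$. Averaging over $\nu$ proves the claim. ■

*Theorem 4.1:* Let $\epsilon,\gamma>0$. There is $t\in(0,\epsilon)$ with $D(Q\|p)=\gamma$. For this $t$, $\nu_t$ is a probability law on $\{j,j+1,\dots\}$ with mean $m^*=\sum_kkQ(k)$, and the following hold.

(a) For Tulap noise, $B_0(\gamma)=m^*$, and the offset attack $\nu_t$ is optimal.

(b) For every $\epsilon$-DP mechanism and every $\theta$, $D(P_{\theta,\nu_t}\|P_\theta)\le\gamma$.

Consequently, Problem 2 has value $m^*$. This is also the minimum of $B_0(\gamma)$ over additive $\epsilon$-DP mechanisms. Tulap noise attains both minima, and the attacker achieves $m^*$ without knowing the mechanism.

*Proof:* **The offset law.** The convolution operator in (9) maps $p$ to the unit mass at zero. Hence $p*\nu_t=Q$, the total mass of $\nu_t$ is one, and its mean is that of $Q$. The ratios $R_k$ are nonincreasing and lie in $[r,1/r]$, so
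$$\frac{(1-r)^2\nu_t(k)}{Q(k)}=1+r^2-\frac r{R_k}-rR_{k+1}\ge(1-rR_k)\Bigl(1-\frac r{R_k}\Bigr)\ge0.$$
For $k<j$ we have $R_k=R_{k+1}=1/r$, and so $\nu_t(k)=0$.

**Optimality against Tulap noise.** The residual density is $q(y)=Q([y])$. With $L=\ln(Q/p)$, the function in Theorem 3.1(b) is
$$u(a)=E\,L([\eta+a])-ta+\Lambda(t).$$
Put $\Delta_k=L(k)-L(k-1)-t$. Then
$$\Delta_k=\begin{cases}-t,&k\le0,\\2\epsilon-t,&1\le k\le j,\\s-t,&k=j+1,\\0,&k\ge j+2.\end{cases}$$
The definition of $s$ gives
$$(1-r)r^{j+1}\sum_kr^{-k}\Delta_k=(1-r)s+2\epsilon(r-r^{j+1})-t=0.$$
As in (8), for integer $a$ we obtain
$$u(a)-u(a-1)=\sum_kp(k-a)\Delta_k=p(0)\,r^a\sum_k\bigl(r^{2(k-a)_+}-r^{2(-a)_+}\bigr)r^{-k}\Delta_k.$$
Every term is nonpositive, and every term vanishes if $a\ge j+1$. So among integers, $u$ is minimal on $\{j,j+1,\dots\}$.

Fractional offsets are handled by the uniform part of the noise. The variable $[\eta+a]$ is distributed as $K+\lfloor a+U\rfloor$, where $K\sim p$ and $U$ is independent and uniform on $[0,1)$. Hence $u$ is the linear interpolation of its values at the integers. The support of $\nu_t$ therefore consists of global minimizers, and Theorem 3.1 gives $B_0(D(Q\|p))=m(Q)$.

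**All budgets occur.** Each ratio $R_k$ is continuous in $t$, including at the points where $j$ changes. Thus $\gamma_t=D(Q\|p)$ is continuous, and it tends to zero as $t\to0$ by Remark 3.1. Moreover,
$$\max_kQ(k)\le Q(j+1)/r\le(1-e^{t-\epsilon})/r,$$
which tends to zero as $t\to\epsilon$. Then $\int|y|\,dq\to\infty$, and $\gamma_t\to\infty$ by (1). This completes (a).

**Other mechanisms.** Let $W=dP_{\theta,\nu_t}/dP_\theta$, considered under $P_\theta$, and let $W^*=q/f$, considered under $f$. Both have mean one. Lemma 4.1 with $\delta=0$ gives $E(W-\omega)_+\le E(W^*-\omega)_+$ for all $\omega\ge0$. So $W$ is below $W^*$ in the convex order, and $E\,W\ln W\le E\,W^*\ln W^*=\gamma$. This is (b). ■

### B. Small Budgets

For small $\gamma$ the solution is governed by the score
$$\psi(y)=\begin{cases}[y],&[y]\ge1,\\-\dfrac r{1-r},&[y]\le0,\end{cases}\qquad\text{and the constant}\qquad V=\frac{r(1+2r)}{(1+r)(1-r)^2}.$$
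The score keeps a positive rounded residual and replaces the others by their conditional mean. For $i\ge1$, put
$$\pi(i)=r^i+\frac{r^2}{(1+r)(1-r)^2}\,1\{i=1\}.$$

*Lemma 4.2:* For Tulap noise $\eta$:

(i) $E\psi(\eta+a)\ge a$ for all real $a$, with equality for $a\ge0$;

(ii) $\sum_i\pi(i)\bigl(f(y-i)-f(y)\bigr)=\psi(y)f(y)$;

(iii) $E\psi(\eta)^2=\sum_ii\,\pi(i)=V$.

*Proof:* (i) By linear interpolation it suffices to treat integer $a$. If $a\ge0$, the conditional mean of $[\eta+a]$ given $[\eta+a]\le0$ is $-r/(1-r)$. Hence $E\psi(\eta+a)=E[\eta+a]=a$. Now let $a<0$. The function $\psi+\frac r{1-r}$ is supported on $\{[y]\ge1\}$, where $f(y-a)=r^{|a|}f(y)$. Therefore
$$E\psi(\eta+a)=\frac r{1-r}(r^{|a|}-1)=-(r+\dots+r^{|a|})\ge a.$$

(ii) Put $k=[y]$ and divide by $f(y)$. The terms $r^i$ contribute
$$\sum_{i\ge1}r^i\bigl(r^{|k-i|-|k|}-1\bigr)=\max(k,0)-\frac r{1-r^2}.$$
The extra mass at $i=1$ contributes $r/(1-r^2)$ if $k\ge1$ and $-r^2/(1-r^2)$ if $k\le0$. The total is $\psi(y)$.

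(iii) Multiply (ii) by $\psi$, integrate, and use (i). Then sum the series. ■

For small $t$ we have $j=0$ and $s=t/(1-r)$, so $q_t\propto fe^{t\psi}$. It follows that $\gamma_t\sim t^2V/2$ and, by (i), that $m^*=\int\psi\,dq_t\sim tV$. Thus
$$m^*\sim\sqrt{2V\gamma}\qquad(\gamma\to0).\tag{10}$$

## V. Extension to Time Series Systems

Consider readings $\theta_1,\dots,\theta_n$ with independent noise, each exposed independently with probability $\rho$. An **adaptive** attacker knows the entire past, including earlier noise values. On an exposed reading she chooses the residual $X_k$ freely. Otherwise $X_k=\eta_k+A_k$, where $A_k$ depends on the past and on her private randomness.

*Remark 5.1:* Letting $A_k$ depend on the current report does not help an attacker who must succeed for all data. Draw the data uniformly from $[-L,L]^n$. Up to total variation distance $nE|\eta|/(2L)$, the reports are independent of the noise and act as private randomness. Letting $L\to\infty$ shows that the bounds in Theorems 5.1(a) and 5.2(b) also apply to the infimum, over the data, of such an attacker's success probability.

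### A. Optimal Sequential Defense

*Theorem 5.1:* Suppose that $f_0$ is Gaussian, or that $f_0(y)\le e^\epsilon f_0(y')$ whenever $|y-y'|\le1$. Fix $\rho\in[0,1]$ and an admissible $t$. For $\alpha\in(0,1)$, let $N$ be the first $n$ with
$$\sum_{k\le n}\ln\frac{q_t(X_k)}{f_0(X_k)}\ge\ln\frac1\alpha,$$
and put $n^*=\ln(1/\alpha)/\gamma_t$.

(a) Without an attack, $\Pr[N<\infty]\le\alpha$. There is $C=C(f_0,t,\rho)$ such that, for every adaptive attack and every $n>n^*$,
$$\Pr\Bigl[N>n\ \text{ and }\ \frac1n\sum_{k\le n}X_k\ge m_t\Bigr]\le\frac{Cn}{(n-n^*)^2}.$$

(b) Fix $\zeta\in(0,1)$, put $n=\lfloor(1-\zeta)n^*\rfloor$, and let $\alpha\to0$. Under independent repetitions of the attack $q_t$, the average residual tends to $m_t$ in probability. Every detector that uses $n$ readings and has false alarm probability at most $\alpha$ has detection probability tending to zero.

*Proof:* First, $\gamma_t>0$. This is clear for $\rho=1$. For $\rho<1$, the equality $q_t=f_0$ would give $u(a)=\Lambda(t)-ta$, which has no minimizer.

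(a) The false alarm bound is the maximal inequality for the likelihood ratio martingale. If $\rho=1$, the log-likelihood ratio is $ty-\Lambda(t)$ and the displayed event is empty. So let $\rho<1$.

We have $|h(y)-h(y')|\le C'(1+|y-y'|)$ for a constant $C'$. In the Gaussian case $h=0$. In the other case this follows from (3), because $f_0*\nu$ inherits the ratio bound of $f_0$. Hence the variance of $h(\eta+a)$ is bounded uniformly in $a$.

Define $H_k=\ln\lambda$ on exposed readings, and $H_k=\min u+h(X_k)-u(A_k)$ on the others. Then $h(X_k)\ge H_k$. Given the past, $H_k$ has bounded variance and, by (5), mean $\bar H:=D(q_t\|f_t)$. If the average residual is at least $m_t$, then (2) gives
$$\sum_{k\le n}\ln\frac{q_t(X_k)}{f_0(X_k)}\ge n\gamma_t+\sum_{k\le n}(H_k-\bar H).$$
On the event in question, the martingale on the right is therefore below $-(n-n^*)\gamma_t$. Chebyshev's inequality gives the bound.

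(b) Let $S$ be the log-likelihood ratio of the $n$ residuals, and put $x=(1-\zeta/2)\ln(1/\alpha)$. The detection probability is at most $\alpha e^x+\Pr[S>x]$. The first term tends to zero. The law of large numbers shows that the second does too, and that the average residual converges. ■

### B. The Value of the Game at a Fixed False Alarm Rate

In [2], stealth is first defined through the detection probability $P^d$ and the false alarm probability $P^{fa}$, and KL divergence then serves as a proxy. For blind attacks we can solve the problem asymptotically without the proxy. Let $\Phi$ be the standard normal distribution function.

*Theorem 5.2:* Let $\rho=0$. Fix $\epsilon,\beta>0$ and $\alpha\in(0,1)$, and put
$$z=\Phi^{-1}(1-\alpha),\qquad P^*=\Phi\bigl(\beta/\sqrt V-z\bigr).$$

(a) For large $n$ there are i.i.d. nonnegative integer offsets, with a law depending only on $(\epsilon,\beta,n)$, such that $n^{-1/2}\sum_kA_k\to\beta$ in probability and the following holds. Suppose that each value $\theta_k+A_k$ is released through an $(\epsilon,\delta)$-DP mechanism with $\delta\le1/n$, which may be chosen on the basis of earlier outputs. Then all detectors with $P^{fa}\le\alpha$ satisfy $\limsup_nP^d\le P^*$.

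(b) With independent Tulap noise, there are detectors with $P^{fa}\le\alpha$, not depending on $\beta$, such that every sequence of adaptive attacks satisfies
$$\limsup_n\ \Pr\Bigl[\text{no alarm and }\sum_kA_k\ge\beta\sqrt n\Bigr]\le1-P^*.$$

*Proof:* (a) Put $\tau=\beta/(V\sqrt n)$. Let $\nu$ give mass $\tau\pi(i)$ to each $i\ge1$ and the remaining mass to zero. Its mean is $\beta/\sqrt n$ and its variance is $O(n^{-1/2})$, which proves the claim about $\sum_kA_k$. By Lemma 4.2, $f*\nu=(1+\tau\psi)f$. Also,
$$\delta_\nu=O\Bigl(\tau\sum_{i\ge1}\min\{r^i,1/n\}\Bigr)=O(n^{-3/2}\ln n).$$

Let $\mathbb P_k$ and $\mathbb Q_k$ be the laws of the first $k$ outputs without and with the attack. For $\omega>0$ define
$$S_k=\bigl\|\mathbb Q_k\otimes(f*\nu)^{\otimes(n-k)}-\omega\,\mathbb P_k\otimes f^{\otimes(n-k)}\bigr\|_+.$$
Condition on all coordinates except the $k$th. The two conditional laws of that coordinate are $P_{\theta_k,\nu}$ and $P_{\theta_k}$, for the mechanism selected by the earlier outputs. Apply Lemma 4.1, with $\omega_1$ and $\omega_0/\omega$ equal to the two joint densities of the other coordinates, and integrate. This gives $S_k\le S_{k-1}+\delta_\nu$. Hence
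$$P^d-\omega\alpha\le S_n\le E(W_n-\omega)_++n\delta_\nu,\qquad W_n=\prod_{k\le n}\bigl(1+\tau\psi(\eta_k)\bigr),$$
where the $\eta_k$ are independent Tulap variables.

Put $\sigma=\beta/\sqrt V$. Since $\max_k|\tau\psi(\eta_k)|\to0$ in probability, Taylor expansion and the central limit theorem show that $\ln W_n$ converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The quantity $E(W_n-\omega)_+=1-E\min(W_n,\omega)$ therefore converges. For $\omega=e^{\sigma z-\sigma^2/2}$ its limit is $\Phi(\sigma-z)-\omega\alpha$. Since $n\delta_\nu\to0$, this proves (a).

(b) The detector raises an alarm if
$$\sum_k\psi(X_k)>z_n\sqrt{nV}\qquad\text{or}\qquad\sum_k\bigl(Ef(\eta)-f(X_k)\bigr)>n^{2/3}.\tag{11}$$
The second test prevents the attacker from changing the variance of the first statistic. Without an attack it fires with probability $O(n^{-1/3})$. By the central limit theorem, we can therefore choose $z_n\to z$ with $P^{fa}\le\alpha$ for all large $n$. For the remaining $n$ the detector never alarms.

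Define
$$\kappa(a)=Ef(\eta)-Ef(\eta+a)=\tfrac12\int\bigl(f(y)-f(y+a)\bigr)^2dy,\qquad v(a)=\operatorname{Var}\psi(\eta+a).$$
The function $\kappa$ is continuous, positive away from zero, and has a positive limit at infinity. The function $v$ is continuous, with $v(0)=V$. Because $|\psi(y)-\psi(y')|\le|y-y'|+1/(1-r)$, both $v(a)$ and the fourth central moment of $\psi(\eta+a)$ are bounded in $a$. Thus for each $\zeta>0$ there is $C_\zeta$ such that
$$|v(a)-V|\le\zeta+C_\zeta\,\kappa(a)\quad\text{for all }a.\tag{12}$$

Let $\mathcal E$ be the event $\sum_k\kappa(A_k)\le2n^{2/3}$. The second statistic in (11) equals $\sum_k\kappa(A_k)$ plus a martingale with bounded increments. So the probability that $\mathcal E$ fails and no alarm is raised is $O(n^{-1/3})$.

Set $A_k'=A_k\,1\{\sum_{i\le k}\kappa(A_i)\le2n^{2/3}\}$. These offsets are predictable, they agree with $A_k$ on $\mathcal E$, and they always satisfy $\sum_k\kappa(A_k')\le2n^{2/3}$. Let $M_n$ be the sum of the variables $\psi(\eta_k+A_k')$, each centered by its conditional mean. By (12), the sum of their conditional variances is $nV(1+o(1))$. The sum of their conditional fourth central moments is $O(n)$.

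The martingale central limit theorem [17, Corollary 3.1 and the remarks following it] gives a standard normal limit when the summed conditional variances tend to one and the summed conditional fourth moments tend to zero. Hence $M_n/\sqrt{nV}$ converges in law to $\mathcal N(0,1)$.

On $\mathcal E$, Lemma 4.2(i) gives $\sum_k\psi(X_k)\ge\sum_kA_k+M_n$. The probability in (b) is therefore at most
$$\Pr\bigl[M_n\le z_n\sqrt{nV}-\beta\sqrt n\bigr]+o(1)\longrightarrow\Phi\bigl(z-\beta/\sqrt V\bigr)=1-P^*.\qquad■$$

*Remark 5.2:* Following [2], call an attack stealthy if $P^d\le\alpha+\xi$, where $0<\xi<1-\alpha$. Under the best mechanisms and detector, the largest average bias that a blind attacker can inject stealthily, with probability tending to one, is
$$\bigl(\Phi^{-1}(\alpha+\xi)-\Phi^{-1}(\alpha)+o(1)\bigr)\sqrt{V/n}.$$

## VI. Case Study: Private Meter Readings

Consider a meter with sensitivity one, for which the Laplace mechanism has scale $1/\epsilon$. Table I gives the limit of the bias divided by $\sqrt\gamma$ as $\gamma\to0$. The entries are evaluations of the formulas above, and no experiment is involved.

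Table I. Bias per $\sqrt\gamma$ at small budgets

| Mechanism and attack | Formula | $\epsilon=0.1$ | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=5$ |
|---|---|---|---|---|---|
| Laplace, raw data known [2] | $2/\epsilon$ | 20.00 | 2.000 | 1.000 | 0.400 |
| Laplace, constant offset [3] | $\sqrt2/\epsilon$ | 14.14 | 1.414 | 0.707 | 0.283 |
| Laplace, optimal blind attack | $\sqrt3/\epsilon$ | 17.32 | 1.732 | 0.866 | 0.346 |
| Tulap, optimal blind attack | $\sqrt{2V}$ | 17.17 | 1.529 | 0.637 | 0.117 |

Against Laplace noise, the optimal blind attack causes about 22% more bias than a constant offset. Since
$$V=\frac{1+2r}{1+r}\cdot\frac1{4\sinh^2(\epsilon/2)}<\frac3{2\epsilon^2},$$
Laplace noise is strictly suboptimal at small budgets for every $\epsilon$. The advantage of Tulap noise is slight for small $\epsilon$, and the ratio of the two biases grows like $e^{\epsilon/2}/\epsilon$ for large $\epsilon$.

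## VII. Related Work

The closest work is [2], which supplies the problem, the KL constraint and the solution for $\rho=1$. Farokhi and Mohajerin Esfahani [3] relate privacy to the detectability of a small deterministic bias. Ünsal and Önen [4], [5] derive detection thresholds for Laplace and Gaussian alternatives. They also argue that the opposite direction of KL divergence is the relevant one at a fixed false alarm rate [4]; Theorem 5.2 does not depend on this choice. We are not aware of an earlier solution of Problem 1 for Laplace noise with $\rho<1$, or of Problem 2.

KL divergence is an established measure of stealth in control systems [18]. Covert communication over additive channels [19] also constrains the divergence between signal plus noise and noise alone, but it maximizes a communication rate. Cheu, Smith and Ullman [20] study manipulation of locally private protocols when the constraint is the number of corrupted users.

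Tulap noise was introduced by Awan and Slavković [10] to construct uniformly most powerful private tests, and was generalized by Awan and Vadhan [11]. It is a staircase distribution [14] and a smoothed form of the geometric mechanism [12]. The three-term operator in (9) appears in the work of Gupte and Sundararajan [13]. The testing results of [10], [11] cover offsets that are nonnegative integers, as in Lemma 4.1. Our step is to find the worst offset law, and to prove that negative offsets, fractional offsets and arbitrary processing of the report do no better.

Several other tools are classical. Theorem 3.1 combines Csiszár's information projection [7] with averaging in the style of the Hunt–Stein theorem [8]. The maximum in (3) is of the same kind as in Huber's least favorable densities [9]. Theorem 5.1 follows the idea, developed by Brandão, Harrow, Lee and Peres [15], that the test for the closest member of a convex set also handles adaptive adversaries. The replacement step in Theorem 5.2(a) is a composition argument as in [16].

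## VIII. Conclusions

We extended the optimal attack of [2] to attackers who see the raw data only part of the time, or never. Hiding the raw data does not reduce the bias under Gaussian noise, and reduces it by at most about 13.4% under Laplace noise. Against a blind attacker, Tulap noise is an optimal $\epsilon$-DP mechanism at every stealth budget.

Our results on the choice of mechanism concern $\rho=0$, scalar queries, and privacy enforced separately for each reading. We do not determine the optimal mechanism for $\rho>0$, or for a privacy budget shared across a whole trajectory. Our guarantees for the defender also assume, as in [2], that the nominal distribution is known.
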